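\documentclass[11pt,reqno]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amssymb,mathtools}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\RR}{\mathbb R}
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\cK}{\mathcal K}
\newcommand{\cT}{\mathcal T}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\cR}{\mathcal R}
\newcommand{\cB}{\mathcal B}
\newcommand{\sH}{\mathsf H}
\newcommand{\sD}{\mathsf D}
\newcommand{\rA}{\mathrm A}
\newcommand{\rB}{\mathrm B}
\newcommand{\eps}{\varepsilon}
\newcommand{\bx}{\bar x}
\newcommand{\nb}[1]{\|#1\|_{\bar x}}
\newcommand{\Gs}{\Gamma^{\star}}
\newcommand{\Ga}{\Gamma^{\mathrm{ann}}}
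\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator*{\argmin}{argmin}

\begin{document}

\title[Global Guarantees for Entropic Annealing]{Global Approximation Guarantees for Entropic Annealing\\ in Concave Quadratic Programming}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Softassign and mean-field annealing treat a nonconvex quadratic program (QP) by adding an entropic penalty, optimizing locally, and gradually removing the penalty. The known approximation rates for this penalty concern global minimizers, which annealing does not compute. We prove that, for concave QPs, annealing itself is an approximation algorithm. For every cooling schedule that starts hot and at most halves the temperature at each stage, it attains a fraction of the optimal improvement over the maximum entropy point, and this fraction depends only on the feasible set. For assignments of $N$ items to $q$ classes, the worst-case ratio is of exact order $q^2\log N$. On the cube this is $\log N$, whereas the ratio can be polynomial without concavity. The run also approaches exact local minimizers of the original QP exponentially fast. For concave Gromov--Wasserstein problems we obtain guarantees that do not depend on the number of points, including a universal constant ratio for fine discretizations of log-concave distributions in any dimension. The proofs combine the second-order optimality conditions at all temperatures into a bound on the global optimum.
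\end{abstract}

\maketitle

\section{Introduction}

Quadratic assignment, graph partitioning and Gromov--Wasserstein (GW) alignment lead to the minimization of a nonconvex quadratic function $f$ over a polytope $\cK=\{x\in\RR^n:\rA x=b,\ x\ge0\}$. These problems are NP-hard \cite{SG76,BGP26}. A long-standing heuristic, known as mean-field annealing, deterministic annealing or softassign \cite{HT85,PS89,GR96,Ros98}, passes to the penalized problem
\begin{equation}\label{eq:QP}\tag{$\mathrm{QP}_\eps$}
\min_{x\in\cK}\ \{f(x)-\eps\sH(x)\},\qquad \sH(x)\coloneqq-\sum_{i=1}^n x_i\log x_i .
\end{equation}
This problem is convex when the temperature $\eps$ is large. One solves it there, lowers $\eps$, improves the previous solution by a local method, and repeats.

Karumanchi, Rioux and Goldfeld \cite{KRG25} proved that, when $f$ is concave, the global minimizers of \eqref{eq:QP} approach those of $f$ exponentially fast as $\eps\downarrow0$. An annealing algorithm, however, follows local minimizers, and even a strict local minimizer of a concave quadratic program (QP) can be arbitrarily poor (Example~\ref{ex:bad}). This leaves open the question that motivates the method: \emph{how good is the point at which annealing ends?}

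\subsection{Contributions}

We answer this question for concave QPs, under the following standing assumption.

\begin{assumption}\label{assn}
The polytope $\cK$ is bounded and contains a strictly positive point. The objective $f(x)=c^\intercal x-\frac12\|\rB x\|^2$ is not constant on $\cK$.
\end{assumption}

Positivity can always be arranged by deleting the coordinates that vanish on $\cK$. Annealing starts from the maximizer $\bx$ of $\sH$ on $\cK$, which for couplings is the product measure. We measure the quality of a point by its \emph{gain}
\[
\Gamma(x)\coloneqq f(\bx)-f(x),\qquad \Gs\coloneqq\max_{x\in\cK}\Gamma(x).
\]
In an \emph{annealing run}, the temperature starts above an explicit threshold and is at most halved at each stage. Each stage uses any descent method that ends at a point satisfying the first- and second-order optimality conditions (Definition~\ref{def:run}). Let $\Ga$ denote the limiting gain of the run.

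\begin{theorem}[Annealing is an approximation algorithm; informal]\label{thm:informal}
Every annealing run for a concave QP has the following properties.
\begin{enumerate}
\item The ratio $\Gs/\Ga$ is bounded in terms of $\cK$ alone. For assignments of $N$ items to $q\le N$ classes, with or without balance constraints, its worst-case value is $\Theta(q^2\log N)$.
\item The run approaches the set of exact local minimizers of $f$ at the rate $e^{-\Omega(1/\eps)}$.
\item For concave GW problems with kernels bounded by one, $\Ga=\Omega((\Gs)^2)$ whatever the number of points, and the exponent $2$ is optimal.
\item For Euclidean GW problems between sufficiently fine discretizations of log-concave laws, $\Gs/\Ga$ is at most a universal constant, in every dimension.
\end{enumerate}
\end{theorem}

Precise statements are given in Theorems~\ref{thm:main}--\ref{thm:GW}. The global guarantees involve no suboptimality gap, genericity condition or planted solution. Section~\ref{sec:alg} shows that softassign with small random perturbations produces an annealing run almost surely, and gives a finite variant with the guarantee in item (1). Section~\ref{sec:indef} shows that concavity is essential: on the cube, where the concave ratio is $\Theta(\log N)$, an indefinite objective can force a ratio of order $\sqrt N$.

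The argument has two parts. First, the final gain is at least the integral, over all temperatures, of the entropy that the iterate has lost. Second, if the iterate has lost little entropy at temperature $\eps$, then few of its coordinates are small, and local optimality bounds the curvature of $f$ by $O(\eps)$ along the others. A small final gain therefore yields curvature bounds on a nested family of subspaces. Concavity allows us to add these bounds, and the sum controls the global optimum.

\subsection{Literature review}

Exponential accuracy of the entropic penalty was established for linear programs (LPs) in \cite{CSM94,Wee18} and for global minimizers of concave QPs in \cite{KRG25}. The latter work, which is the closest to ours, also tests whether an approximate critical point of the penalized problem rounds to a local minimizer of $f$. It does not compare the value of that point with the optimum.

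Convergence of softassign at a fixed temperature was studied in \cite{RYM99}. The related entropic GW solvers \cite{PCS16} now have a substantial convergence theory \cite{RGK24,HFV26,RMPG26}, much of it based on the variational form of \cite{ZGMS24}. These results yield stationary points, or global minimizers when $\eps$ is large enough to make the problem convex. For continuation by Gaussian or other convolutions, \cite{MF15} bounds the final value through properties of the smoothed objective, and \cite{HLS16} proves global convergence when successive smoothings are locally strongly convex around nearby minimizers. We know of no earlier worst-case approximation ratio for entropic annealing.

Other algorithms can achieve better ratios. On the cube $[-1,1]^N$, semidefinite programming maximizes $\|\rB s\|^2$ within a factor $\pi/2$ \cite{Nes98}, and any smaller factor is NP-hard \cite{BRS17}. Our purpose is to determine what annealing achieves.

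Several ingredients have precedents. The entropy integral is a discrete form of thermodynamic integration. It is classical that an extreme eigenvalue determines the first critical temperature \cite{PS89,Ros98}. Eigenvalue bounds on successively smaller sets of undecided variables underlie Trevisan's algorithm for maximum cut \cite{Tre12}, and second-order conditions yield global bounds for low-rank semidefinite programs in \cite{MMMO17}. For couplings we use the standard four-cycle count from graph quasirandomness.

\section{Notation and Preliminaries}

\subsection{Notation}

We write $\|\cdot\|$ for the Euclidean or Frobenius norm, and $\log_+=\max\{\log,0\}$. Unless stated otherwise, $C$ is a universal constant that may change between occurrences. Since $t\log t$ has slope $-\infty$ at zero, $\bx$ is strictly positive. Set
\[
\bx(S)\coloneqq\sum_{i\in S}\bx_i,\qquad m\coloneqq\bx([n]),\qquad p\coloneqq\min_i\bx_i,\qquad \|v\|_x^2\coloneqq\sum_i\frac{v_i^2}{x_i}\quad(x>0).
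\]
Let $\cT\coloneqq\ker\rA$, and let $\cT(S)$ consist of the vectors in $\cT$ that vanish on $S\subset[n]$. The size of the quadratic term is measured by
\[
\lambda\coloneqq\max_{v\in\cT\setminus\{0\}}\frac{\|\rB v\|^2}{\nb v^2},\qquad
\Delta\coloneqq\max_{y\in\cK}\|\rB(y-\bx)\|^2 .
\]
A nonconstant concave function is not minimized in the relative interior of $\cK$, so $\Gs>0$.

\subsection{Annealing runs}

As $\nabla\sH(\bx)$ is orthogonal to $\cT$, the entropy lost at $x\in\cK$ is
\[
\sD(x)\coloneqq\sH(\bx)-\sH(x)=\sum_i\bx_i\,\phi(x_i/\bx_i),\qquad \phi(t)\coloneqq t\log t-t+1\ge0 .
\]
Up to a constant, the objective of \eqref{eq:QP} equals $F_\eps\coloneqq-\Gamma+\eps\sD$. We call $x\in\cK$ a \emph{second-order point} at temperature $\eps$ if $x>0$, the gradient of $F_\eps$ at $x$ is orthogonal to $\cT$, and the Hessian is positive semidefinite on $\cT$. The last condition reads
\begin{equation}\label{eq:second}
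\|\rB v\|^2\le\eps\|v\|_x^2\qquad\text{for all }v\in\cT .
\end{equation}
Every local minimizer of \eqref{eq:QP} is strictly positive, and hence is a second-order point.

\begin{definition}[Annealing run]\label{def:run}
A \emph{cooling schedule} is a decreasing sequence of positive numbers $\eps_k\to0$ with $\eps_0\ge\lambda$ and $\eps_{k+1}\ge\eps_k/2$. An \emph{annealing run} is a sequence $(x_k)_{k\ge0}$ in which $x_k$ is a second-order point at temperature $\eps_k$ and, with $x_{-1}\coloneqq\bx$,
\begin{equation}\label{eq:descent}
F_{\eps_k}(x_k)\le F_{\eps_k}(x_{k-1}).
\end{equation}
Its \emph{limiting gain} is $\Ga\coloneqq\lim_k\Gamma(x_k)$, which exists by Lemma~\ref{lem:work} below.
\end{definition}

The iterates need not lie on a continuous branch, so bifurcations and jumps are allowed. Some second-order condition is necessary: if $\nabla f(\bx)\perp\cT$, then $\bx$ is stationary at every temperature and has gain zero.

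\section{Approximation Ratio for Concave Quadratic Programs}\label{sec:main}

The feasible set enters our bound through the cost of reproducing a feasible displacement on a given set of coordinates.

\begin{definition}[Extension constant]
Let $\kappa=\kappa(\cK)$ be the least number with the following property. For all $y\in\cK$ and $S\subset[n]$, there is $w\in\cT$ that agrees with $y-\bx$ on $S$ and satisfies $\nb w^2\le\kappa\,\bx(S)$.
\end{definition}

The choice $w=y-\bx$ for $S\ne\emptyset$ shows that $\kappa<\infty$. Taking $S=\{i\}$ and a vertex $y$ with $y_i=0$ shows that $\kappa\ge1$.

\begin{theorem}[Global guarantee]\label{thm:main}
Every annealing run satisfies $\Ga>0$ and
\[
\Gs\le C\kappa\left(1+\log_+\min\left\{\frac mp,\frac{\lambda m}{\Ga}\right\}\right)\Ga .
\]
\end{theorem}

The proof, in Section~\ref{pf:main}, splits an arbitrary feasible displacement into orthogonal pieces, one for each dyadic temperature. Each piece is controlled by \eqref{eq:second} at its own temperature, and the logarithm counts the pieces.

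For $2\le q\le N$, let $\cR_{N,q}$ be the set of nonnegative $N\times q$ matrices with unit row sums. Let $\cB_{N,q}\subset\cR_{N,q}$ consist of those whose column sums equal $N/q$. Thus $\cR_{N,2}$ is the cube in standard form, and $\cB_{N,N}$ is the Birkhoff polytope. We write $\Pi(\mu,\nu)$ for the set of couplings of two fully supported probability vectors.

\begin{proposition}[Extension constants]\label{prop:kappa}
We have $\kappa(\cR_{N,q})\le q^2$. If $\min_j\nu_j\ge1/q$, then $\kappa(\Pi(\mu,\nu))\le64q^2$ for every $\mu$. In particular, $\kappa(\cB_{N,q})\le64q^2$.
\end{proposition}

For assignment polytopes, the resulting bound is sharp in both parameters.

\begin{theorem}[Exact worst-case ratio]\label{thm:tight}
Let $N\ge8$, $2\le q\le N$, and let $\cK$ be $\cR_{N,q}$ or $\cB_{N,q}$.
\begin{enumerate}
\item For every concave QP on $\cK$, every annealing run satisfies $\Gs\le Cq^2(\log N)\,\Ga$.
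\item There is a concave QP on $\cK$ with a smooth path $(x_\eps)_{\eps>0}$ of strict local minimizers of \eqref{eq:QP} such that $\Gamma(x_\eps)\le C\Gs/(q^2\log N)$ for all $\eps$. For every cooling schedule, $(x_{\eps_k})$ is an annealing run, and softassign started at $\bx$ produces it.
\end{enumerate}
\end{theorem}

Thus annealing loses only a logarithm when the number of classes is bounded. For a general concave quadratic assignment problem, where $q=N$, it can lose a factor $N^2\log N$ however slowly it cools. Section~\ref{sec:GW} shows that the structure of GW problems gives bounds independent of $N$.

\begin{remark}[Dimension-free form]
Suppose that $\cK=\Pi(\mu,\nu)$ with $\min_j\nu_j\ge1/q$, and that the entries of $\rB^\intercal\rB$ lie in $[-1,1]$. Then $m=1$, and $\lambda\le1$ because $\|\rB v\|^2\le\|v\|_1^2\le\nb v^2$. Theorem~\ref{thm:main} gives $\Gs\le Cq^2(1+\log_+(1/\Ga))\Ga$ for every $\mu$.
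\end{remark}

We next identify where a run ends. The following result shows that the exponential rate of \cite{KRG25} has a counterpart for all second-order points.

\begin{theorem}[Exact local optimality]\label{thm:local}
Let $\mathcal L$ be the set of local minimizers of $f$ on $\cK$. There are $C_1,C_2,C_3>0$, depending on $\cK$ and $f$, such that every second-order point $x$ at a temperature $\eps\le C_3$ satisfies
\[
\dist(x,\mathcal L)\le C_1\exp(-C_2/\eps).
\]
In particular, $\Ga$ is the gain of a local minimizer of $f$.
\end{theorem}

No nondegeneracy is assumed. Example~1 of \cite{KRG25} exhibits penalized local minimizers that converge to a saddle point. There the feasible set is $[1,2]$ and the slack variables carry no entropy. Theorem~\ref{thm:local} shows that this cannot occur in standard form.

\section{Algorithms for Annealing}\label{sec:alg}

In this section we assume $\lambda>0$, since otherwise the problem is an LP. For $u\in V\coloneqq\rB\cT$, define
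\begin{equation}\label{eq:g}
g_\eps(u)\coloneqq\min_{y\in\cK}\left\{F_\eps(y)+\tfrac12\|u-\rB(y-\bx)\|^2\right\}.
\end{equation}
Up to a translation and a constant, this is the variational objective of \cite{KRG25}. The terms quadratic in $y$ cancel, so \eqref{eq:g} is an entropic LP with a unique solution $y_\eps(u)$. The \emph{softassign iteration} is $u\mapsto\Psi_\eps(u)\coloneqq\rB(y_\eps(u)-\bx)$. In terms of $x$, it solves the entropic LP whose cost is the current gradient of $f$.

\emph{Perturbed softassign} carries out stage $k$ as follows. If $x_{k-1}$ is a second-order point at temperature $\eps_k$, keep it. Otherwise, draw $u$ uniformly from a ball in $V$, of any fixed radius, centered at $\rB(x_{k-1}-\bx)$. Redraw until $g_{\eps_k}(u)<F_{\eps_k}(x_{k-1})$. Then iterate $\Psi_{\eps_k}$ from $u$, and let $x_k$ be the limit of the points $y_{\eps_k}(u)$.

\begin{proposition}[Softassign]\label{prop:soft}
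For every cooling schedule, perturbed softassign is almost surely well defined and produces an annealing run.
\end{proposition}

Theorem~\ref{thm:main} needs much less than exact convergence at each stage. Define the \emph{frozen set} of $x\in\cK$ by $Z(x)\coloneqq\{i:x_i<\bx_i/2\}$, and call $x$ \emph{$\eps$-stable} if
\begin{equation}\label{eq:stable}
\|\rB v\|^2\le6\eps\nb v^2\qquad\text{for all }v\in\cT(Z(x)).
\end{equation}
By \eqref{eq:second}, a second-order point at temperature $\eps$ is $\eps$-stable. One eigenvector computation either verifies \eqref{eq:stable} or finds a violating vector. This leads to the following finite procedure.

\begin{enumerate}
\item Set $x=\bx$ and $\eps=\lambda$.
\item While $\Gamma(x)<m\eps$, do the following. If $x$ is $\eps$-stable, halve $\eps$. Otherwise, take $v$ violating \eqref{eq:stable} with $\nb v=\sqrt p/4$, and move to whichever of $x\pm v$ has the smaller value of $F_\eps$.
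\item Return a minimizer $\hat x$ of $y\mapsto\nabla f(x)^\intercal y$ over $\cK$.
\end{enumerate}

\begin{proposition}[Finite annealing]\label{prop:finite}
The procedure makes at most $16m/p+1$ moves and $O(\log(2\kappa m/p))$ halvings. Its output satisfies $\Gs\le C\kappa(1+\log(m/p))\,\Gamma(\hat x)$.
\end{proposition}

For $\cR_{N,q}$ and $\cB_{N,q}$, the ratio $m/p=Nq$ is the number of variables.

\section{Polynomial Loss Without Concavity}\label{sec:indef}

The notions of gain, second-order point and descent make sense for any quadratic $f$. Identify a row of $\cR_{N+2,2}$ with $s\in[-1,1]$ through $(\frac{1+s}2,\frac{1-s}2)$. Its contribution to $\sD$ has derivative $\operatorname{artanh}(s)$. Consider the indefinite gain
\[
\Gamma(s_1,s_2,z_1,\dots,z_N)=s_1+s_2+\frac{s_1-s_2}{2\sqrt N}\sum_{i=1}^Nz_i .
\]
The point $x_\eps$ with $s_1=s_2=\tanh(1/\eps)$ and $z=0$ is stationary for $F_\eps$. The Hessian form there, in the direction $(\sigma,\zeta)\in\RR^2\times\RR^N$, is
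\[
\eps\cosh^2(1/\eps)\|\sigma\|^2+\eps\|\zeta\|^2-\frac{\sigma_1-\sigma_2}{\sqrt N}\sum_i\zeta_i .
\]
Since $\cosh t\ge t$, the first two terms sum to at least $2\|\sigma\|\|\zeta\|$. The last has modulus at most $\sqrt2\|\sigma\|\|\zeta\|$. Hence the form is positive definite, and $x_\eps$ is a strict local minimizer.

Moreover, $x_\eps$ minimizes $F_\eps$ on the set $\{s_1=s_2,\ z=0\}$, which contains $\bx$ and the whole path. So \eqref{eq:descent} holds along every schedule, with any initial temperature. The gain along the path is at most $2$, while the point $s=(1,-1)$, $z=(1,\dots,1)$ has gain $\sqrt N$.

\section{Annealing for Gromov--Wasserstein Alignment}\label{sec:GW}

Let $\mu,\nu$ be fully supported probability measures on finite sets, equipped with symmetric kernels $k_0,k_1$. The GW problem minimizes the distortion
\[
\mathcal E(\pi)=\sum_{i,j,i',j'}\big(k_0(i,i')-k_1(j,j')\big)^2\pi_{ij}\pi_{i'j'}
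\]
over $\Pi(\mu,\nu)$. Here $\bx=\rho\coloneqq\mu\otimes\nu$, and $\sD(\pi)$ is the mutual information of $\pi$. We consider all objectives of the form
\begin{equation}\label{eq:GW}
f(\pi)=\EE_\pi[c]-\tfrac12\big\|\EE_\pi[XY^\intercal]\big\|^2,
\end{equation}
where $c$ is an arbitrary cost and $X,Y$ are centered Euclidean features of the first and second point, respectively.

This covers the concave problems treated in \cite{KRG25,HFV26}. If $k_0,k_1$ are both positive or both negative semidefinite, write $\pm k_0$ and $\pm k_1$ as Gram kernels of feature maps $\varphi$ and $\psi$. Then $\mathcal E(\pi)=\mathrm{const}-2\|\EE_\pi[\varphi\psi^\intercal]\|^2$, so $\mathcal E/4$ has the form \eqref{eq:GW} with $X=\varphi-\EE\varphi$ and $Y=\psi-\EE\psi$. If the kernels are the squared distances between centered features $X$ and between centered features $Y$, then \cite{ZGMS24}
\[
\mathcal E(\pi)=\mathrm{const}-4\EE_\pi\big[\|X\|^2\|Y\|^2\big]-8\big\|\EE_\pi[XY^\intercal]\big\|^2,
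\]
so $\mathcal E/16$ has the form \eqref{eq:GW}. By Schoenberg's theorem, this case includes all kernels of negative type. Since $c$ is arbitrary, fused GW problems are covered too.

Let $a_1\ge a_2\ge\cdots$ and $b_1\ge b_2\ge\cdots$ be the covariance eigenvalues of $X$ and $Y$, padded with zeros. We use principal coordinates, and set $\xi_i=X_i/\sqrt{a_i}$ and $\zeta_j=Y_j/\sqrt{b_j}$ for the nonzero eigenvalues.

\begin{definition}[Spread]
For $\theta\in(0,1]$, the vector $X$ is \emph{$\theta$-spread up to order $r$} if $a_r>0$ and, for some choice of principal axes and an independent copy $\xi'$ of $\xi$,
\[
\PP\Big(\sum_{i\le k}(\xi_i-\xi_i')^2\le\theta k\Big)\le e^{-\theta k}\qquad\text{for all }k\le r .
\]
\end{definition}

\begin{theorem}[Guarantees for GW]\label{thm:GW}
Consider any annealing run for \eqref{eq:GW}.
\begin{enumerate}
\item With $R\coloneqq\max\|X\|\cdot\max\|Y\|$, we have $\Gs\le\Ga+120R\sqrt{\Ga}$.
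\item If $X$ and $Y$ are $\theta$-spread up to order $r$, then
\[
\Gs\le C_\theta\,\Ga+2\sum_{i>r}a_ib_i,
\]
where $C_\theta$ depends only on $\theta$.
\end{enumerate}
\end{theorem}

The sum in item (2) vanishes when $r$ is the smaller of the two ranks. The proof, in Section~\ref{pf:GW}, shows that a second-order point has mutual information at least of order $k$ once the temperature is below a small multiple of $a_kb_k$.

\begin{proposition}[Log-concave marginals]\label{prop:lc}
There is a universal $\theta>0$ with the following property. Let $\eta$ be a law on $\RR^d$ with a log-concave density. Then every finitely supported law close enough to $\eta$ in the $2$-Wasserstein distance is, after centering, $\theta$-spread up to order $d$. Consequently, for two such laws, possibly in different dimensions, every annealing run satisfies $\Gs\le C\Ga$.
\end{proposition}

The discretization must be fine. A law on $N$ points can be $\theta$-spread up to order $r$ only if $r\le\theta^{-1}\log N$.

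The first example below shows that the cooling is responsible for these guarantees. The second shows that the square root in item (1) cannot be improved.

\begin{example}[Local optimality is not enough]\label{ex:bad}
Let $\mu=\nu$ be uniform on $\{(\pm1,\pm s)\}$, where $0<s<1$, with squared Euclidean kernels. The norms are constant, so we may take $c=0$. Both laws are $\frac12$-spread up to order $2$. Let $\pi$ be the coupling that exchanges the axes, $(\zeta_1,\zeta_2)=(\xi_2,\xi_1)$. The gradient of the gain at $\pi$ is $s^2(\xi_1\zeta_2+\xi_2\zeta_1)$, and $\pi$ is the unique coupling that maximizes its mean. Hence $\pi$ is a strict local minimizer of $f$. Its gain is $s^2$, while $\Gs\ge1/2$. By Theorem~\ref{thm:GW}, the gain of every annealing run stays bounded away from zero as $s\downarrow0$.
\end{example}

\begin{example}[The square root is necessary]
Let $\mu=(1-s)\delta_0+s\delta_1$ and $\nu=(1-s)\delta_{-2s}+s\delta_{1-2s}$, where $0<s\le1/4$, with inner product kernels. Then $R\le1$. Couplings are parametrized by their covariance $u\in[-s^2,s(1-s)]$, and $\Gamma=u^2/2-s^2u$. Thus $\Gs\sim s^2/2$ as $s\downarrow0$. Since $F_\eps'(0)=s^2>0$, a minimizer of $F_\eps$ on $[-s^2,0]$ lies in the interior of that interval. These minimizers form an annealing run with $\Ga\le3s^4/2$. Softassign started at $u=0$ also remains in $[-s^2,0]$, because $\Gamma'<0$ there.
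\end{example}

\section{Proofs of Main Results}

\subsection{Proofs for Section~\ref{sec:main}}

\subsubsection{Proof of Theorem~\ref{thm:main}}\label{pf:main}

Given a sequence satisfying \eqref{eq:descent}, define the step function
\[
x(t)\coloneqq x_k\ \text{ for }\eps_{k+1}<t\le\eps_k,\qquad x(t)\coloneqq\bx\ \text{ for }t>\eps_0 .
\]
If each $x_k$ is $\eps_k$-stable, then $x(t)$ is $2t$-stable for every $t$. This follows from $\eps_k\le2\eps_{k+1}$ when $t\le\eps_0$, and from $\eps_0\ge\lambda$ when $t>\eps_0$. Also, $\phi(t)\ge\phi(1/2)>1/7$ for $t\le1/2$, so
\begin{equation}\label{eq:frozen}
\bx(Z(x))\le7\sD(x)\qquad\text{for all }x\in\cK .
\end{equation}

\begin{lemma}[Entropy integral]\label{lem:work}
If \eqref{eq:descent} holds for $k\le K$, then $\int_{\eps_K}^\infty\sD(x(t))\,dt\le\Gamma(x_K)$. For an annealing run, the limit $\Ga$ exists, and
\begin{equation}\label{eq:work}
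\int_0^\infty\sD(x(t))\,dt\le\Ga,\qquad \Gs\le\Ga+2\Delta .
\end{equation}
\end{lemma}

\begin{proof}
Let $\Phi_k=\Gamma(x_k)-\eps_k\sD(x_k)$. By \eqref{eq:descent}, $\Phi_0\ge0$ and
\[
\Phi_{k+1}\ge\Gamma(x_k)-\eps_{k+1}\sD(x_k)=\Phi_k+(\eps_k-\eps_{k+1})\sD(x_k).
\]
Summing, and using $\Phi_K\le\Gamma(x_K)$, gives the first claim. For a run, $\Phi_k$ is nondecreasing and bounded, and $\eps_k\sD(x_k)\to0$. So $\Gamma(x_k)$ converges, and the first inequality in \eqref{eq:work} follows.

By stationarity, $x_k$ maximizes the concave function $y\mapsto\nabla\Gamma(x_k)^\intercal y-\eps_k\sD(y)$ on $\cK$. Hence, for $y\in\cK$,
\[
\Gamma(y)=\Gamma(x_k)+\nabla\Gamma(x_k)^\intercal(y-x_k)+\tfrac12\|\rB(y-x_k)\|^2\le\Gamma(x_k)+\eps_k\sD(y)+2\Delta .
\]
Let $k\to\infty$.
\end{proof}

It remains to bound $\Delta$ in terms of the entropy integral.

\begin{lemma}[Summing the curvature bounds]\label{lem:key}
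Let $G>0$. Suppose that $x(t)\in\cK$ is $2t$-stable for all $t>G/m$, and that $\int_{G/m}^\infty\sD(x(t))\,dt\le G$. Then
\[
\Delta\le C\kappa\,\ell(G)\,G,\qquad \ell(G)\coloneqq1+\log_+\min\{m/p,\lambda m/G\}.
\]
\end{lemma}

\begin{proof}
For $j\ge0$, let $t_j=2^jG/m$. Choose $t\in(t_j,2t_j]$ at which $\sD(x(t))$ is at most its average over that interval, and set $z_j=x(t)$. Then $z_j$ is $4t_j$-stable, and $\sum_jt_j\sD(z_j)\le G$.

Define the decreasing sets
\[
S_{-1}=[n],\qquad S_j=\bigcup_{l\ge j}Z(z_l)\quad(j\ge0).
\]
By \eqref{eq:frozen} and $\sum_{j\le l}t_j\le2t_l$, we have $\sum_{j\ge0}t_j\bx(S_j)\le14G$. Therefore
\begin{equation}\label{eq:budget}
\sum_{j\ge0}t_j\bx(S_{j-1})=t_0m+2\sum_{j\ge0}t_j\bx(S_j)\le29G .
\end{equation}
Let $J=\{j\ge0:S_{j-1}\ne\emptyset\}$. Every $j\in J$ satisfies $t_jp\le29G$, that is, $2^j\le29m/p$. In particular, $S_j=\emptyset$ for large $j$.

Let $P_j$ be the projection of $\cT$ onto $\cT(S_j)$ that is orthogonal for $\nb\cdot$. These subspaces increase with $j$. We have $P_{-1}=0$, and $P_j$ is the identity when $S_j=\emptyset$. Fix $y\in\cK$ and write
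\[
v=y-\bx=\sum_{j\in J}v_j,\qquad v_j=(P_j-P_{j-1})v=P_j(v-P_{j-1}v).
\]
By the definition of $\kappa$, there is $w$ with $v-w\in\cT(S_{j-1})$ and $\nb w^2\le\kappa\bx(S_{j-1})$. Thus
\[
\nb{v_j}^2\le\nb{v-P_{j-1}v}^2\le\kappa\bx(S_{j-1}),
\]
and \eqref{eq:budget} gives $\sum_jt_j\nb{v_j}^2\le29\kappa G$.

Since $v_j\in\cT(S_j)\subset\cT(Z(z_j))$, the stability of $z_j$ and the definition of $\lambda$ yield $\|\rB v_j\|^2\le\min\{24t_j,\lambda\}\nb{v_j}^2$. By the triangle and Cauchy--Schwarz inequalities,
\[
\|\rB v\|^2\le\Big(\sum_{j\in J}\|\rB v_j\|\Big)^2\le29\kappa G\sum_{j\in J}\min\Big\{24,\frac{\lambda m}{2^jG}\Big\}.
\]
The last sum is at most $24(1+\log_2(29m/p))$. It is also at most $C(1+\log_+(\lambda m/G))$, since its terms decay geometrically once $2^j\ge\lambda m/G$. Maximizing over $y$ proves the lemma.
\end{proof}

By Lemma~\ref{lem:work}, the hypotheses of Lemma~\ref{lem:key} hold for every $G>\Ga\ge0$. Hence $\Gs\le\Ga+C\kappa\ell(G)G$ for all such $G$. As $\ell$ is bounded and $\Gs>0$, this forces $\Ga>0$. Letting $G\downarrow\Ga$ and using $\kappa\ge1$ completes the proof. \qed

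\subsubsection{Proof of Proposition~\ref{prop:kappa}}\label{pf:kappa}

On $\cR_{N,q}$, all entries of $\bx$ equal $1/q$. Suppose that $S$ meets $k$ rows, so that $\bx(S)\ge k/q$. Let $w$ equal $y-\bx$ on these rows and zero elsewhere. Each such row contributes $q\sum_jy_{ij}^2-1\le q$ to $\nb w^2$. Thus $\nb w^2\le q^2\bx(S)$.

Now let $\cK=\Pi(\mu,\nu)$, so that $\bx=\rho=\mu\otimes\nu$. Draw $I,I'\sim\mu$ and $J,J'\sim\nu$ independently. We call $(I,J),(I',J),(I,J'),(I',J')$ the \emph{corners}. Each has law $\rho$. With $e_{ij}$ the standard basis, set
\[
Q=e_{IJ}-e_{I'J}-e_{IJ'}+e_{I'J'}\in\cT .
\]
Given $y\in\cK$, let $h=y_{IJ}/\rho_{IJ}-1$. Then $|h|\le q$ because $y_{ij}\le\mu_i$, and $\EE[h\mid I]=\EE[h\mid J]=0$. Hence the last three terms of $Q$ contribute nothing to $\EE[hQ]$, and $\EE[hQ]=y-\rho$.

Let $A$ be the event that some corner lies in $S$, and put $w=\EE[h\mathbf 1_AQ]\in\cT$. Outside $A$, the vector $Q$ vanishes on $S$. So $w$ agrees with $y-\rho$ on $S$. The density $w/\rho$ is a signed sum of the four conditional expectations of $h\mathbf 1_A$ given a corner. By Jensen's inequality,
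\[
\|w\|_\rho\le4\big(\EE[h^2\mathbf 1_A]\big)^{1/2}\le4q\sqrt{4\rho(S)} .
\]
This gives $\kappa\le64q^2$. Finally, $\cB_{N,q}$ is $N$ times a set of couplings with uniform marginals, and both $\nb w^2$ and $\bx(S)$ scale linearly with the total mass. \qed

\subsubsection{Proof of Theorem~\ref{thm:tight}}

Item (1) follows from Theorem~\ref{thm:main} and Proposition~\ref{prop:kappa}, since $m/p=Nq\le N^2$.

For item (2), let $P=\lfloor N/8\rfloor$ and $H=\sum_{i\le P}1/i$, so that $H\ge1$ and $\log N\le CH$. For $i\le P$, let $j(i)\in[q]$ be congruent to $i$ modulo $q$. Define
\[
c^\intercal x=\sum_{i=1}^P\frac{x_{i,j(i)}+x_{P+i,j(i)}}{i},\qquad
\rB x=\sqrt{\frac q{32}}\,\sum_{i=1}^P\frac{x_{i,j(i)}-x_{P+i,j(i)}}{i}.
\]
Let $x_\eps$ minimize $c^\intercal x-\eps\sH(x)$ over $\cK$. It is positive, and it depends smoothly on $\eps$ by the implicit function theorem. Its entries have the form $\alpha_i\gamma_j\exp(-c_{ij}/\eps)$, where we normalize $\sum_j\gamma_j=1$. Rows $i$ and $P+i$ therefore coincide, and $\rB x_\eps=0=\rB\bx$.

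It follows that $x_\eps=y_\eps(0)$ and $\Psi_\eps(0)=0$. So $x_\eps$ is stationary for $F_\eps$, and softassign started at $\bx$ follows this path. On the set $\{\rB x=0\}$, the function $F_\eps$ differs from $c^\intercal x-\eps\sH(x)$ by a constant. Hence \eqref{eq:descent} holds for every schedule.

\smallskip
\noindent\emph{Strict local minimality.}
We claim that $\gamma_j\le4/(3q)\le2/3$. On $\cR_{N,q}$ we have $\gamma_j=1/q$. On $\cB_{N,q}$, at least $3N/4$ rows equal $\gamma$ and each column sums to $N/q$, which gives the claim. For $i\le P$ and $j=j(i)$, it follows that
\[
(x_\eps)_{ij}=\frac{\gamma_je^{-1/(i\eps)}}{1-\gamma_j+\gamma_je^{-1/(i\eps)}}\le\frac4q\,e^{-1/(i\eps)} .
\]
By the Cauchy--Schwarz inequality and $e^{-t}\le(1+t/2)^{-2}$, every nonzero $v\in\cT$ satisfies
\[
\frac{(\rB v)^2}{\|v\|_{x_\eps}^2}\le\frac q{32}\sum_{i\le P}\frac2{i^2}\cdot\frac4q\,e^{-1/(i\eps)}\le\frac14\sum_{i\ge1}\Big(i+\frac1{2\eps}\Big)^{-2}\le\frac\eps2 .
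\]
The Hessian of $F_\eps$ at $x_\eps$ is thus positive definite on $\cT$.

\smallskip
\noindent\emph{Comparison with the optimum.}
Since $f(x_\eps)\ge0$, we have $\Gamma(x_\eps)\le f(\bx)=2H/q$. Define $y$ by placing all the mass of row $i\le P$ in column $j(i)$. This uses at most $\lceil P/q\rceil\le N/q$ of each column. Divide the remaining mass of each column equally among the other $N-P$ rows. Then $y\in\cB_{N,q}\subset\cR_{N,q}$, and the entries of those rows are at most $8/(7q)\le4/7$. Therefore
\[
\Gs\ge-f(y)\ge\frac q{64}\Big(\frac{3H}7\Big)^2-2H\ge\frac{qH^2}{350}-2H .
\]
If $qH\ge1400$, then $\Gs\ge qH^2/700$, and so $\Gamma(x_\eps)\le1400\,\Gs/(q^2H)$. Otherwise $q^2H\le1400^2$, and the trivial bound $\Gamma(x_\eps)\le\Gs$ suffices. \qed

\subsubsection{Proof of Theorem~\ref{thm:local}}

Consider a sequence of second-order points $x$, at temperatures $\eps\to0$, that converges to some $x^*$. We suppress the index. We show that $\dist(x,\mathcal L)\le Ce^{-\beta/\eps}$ eventually. In this proof, $C,\beta>0$ may depend on $\cK$, $f$ and $x^*$.

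This implies the stated bound. Indeed, if it failed, there would be second-order points $x^{(l)}$ at temperatures $\eps_l\le1/l$ with $\dist(x^{(l)},\mathcal L)>e^{-1/(l\eps_l)}$. A convergent subsequence would give a contradiction.

\smallskip
\noindent\emph{Step 1: $x$ is exponentially close to a face.}
This step adapts the LP argument of \cite{Wee18}. Let $c^*=\nabla f(x^*)$ and $\cF=\argmin_{y\in\cK}(c^*)^\intercal y$. By stationarity, $x$ solves the entropic LP with cost $\nabla f(x)$:
\begin{equation}\label{eq:LP}
\nabla f(x)^\intercal(x-y)\le\eps\,(\sH(x)-\sH(y))\qquad\text{for all }y\in\cK .
\end{equation}
Write $x=(1-s)y+sz$, where $y\in\cF$ and $z$ is a convex combination of vertices outside $\cF$; take $s=0$ if $\cF=\cK$. There is $\delta>0$ with $(c^*)^\intercal(z-y)\ge\delta$ for all such pairs. Since $\nabla f(x)\to c^*$, the left side of \eqref{eq:LP} is eventually at least $s\delta/2$. By the modulus of continuity of $t\log t$, the right side is at most $C\eps s\log(e/s)$. Hence $s\le Ce^{-\beta/\eps}$. Thus $x^*\in\cF$, and
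\begin{equation}\label{eq:close}
\dist(x,\cF)+(c^*)^\intercal(x-x^*)\le Ce^{-\beta/\eps}.
\end{equation}

\smallskip
\noindent\emph{Step 2: $\rB$ is constant on $\cF$.}
Let $I$ be the support of $x^*$, and let $\cG$ be the face of points supported in $I$. As $x^*$ lies in the relative interior of $\cG$, we have $\cG\subset\cF$. If $v\in\cT$ is supported in $I$, then $\|v\|_x$ stays bounded, and \eqref{eq:second} gives $\rB v=0$. So $\rB$ is constant on $\cG$. It remains to show that $\cF\subset\cG$, which is trivial if $I=[n]$.

Otherwise, let $t=\sum_{i\notin I}x_i$, so that $0<t\to0$. Every vertex outside $\cG$ has positive mass off $I$. Decomposing $x$ into vertices therefore gives $y'\in\cG$ such that $v=x-y'$ satisfies $\|v\|\le Ct$. Since $\rB y'=\rB x^*$ and $y'\in\cF$,
\[
\nabla f(x)^\intercal v=(c^*)^\intercal v-\|\rB v\|^2\le(c^*)^\intercal(x-x^*).
\]
Off $I$ we have $v_i=x_i\le t$, while $\log x_i$ stays bounded on $I$. Hence stationarity along $v$ gives
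\[
\nabla f(x)^\intercal v=-\eps\sum_iv_i(1+\log x_i)\ge\eps t\,(\log(1/t)-C).
\]
Together with \eqref{eq:close}, these inequalities show that $t=o(\eps)$. Consequently, $\nabla f(x)-c^*=-\rB^\intercal\rB v=o(\eps)$.

For any $y\in\cF$, the left side of \eqref{eq:LP} is now at least $(c^*)^\intercal(x-y)-o(\eps)\ge-o(\eps)$. Dividing by $\eps$ and passing to the limit gives $\sH(x^*)\ge\sH(y)$. The support of a maximizer of $\sH$ on $\cF$ contains the support of every point of $\cF$. Thus $\cF\subset\cG$.

\smallskip
\noindent\emph{Step 3: $\cF\subset\mathcal L$.}
Fix $y_0\in\cF$. By Step 2, $\nabla f(y_0)=c^*$. Decompose $w\in\cK$ as $(1-s)y+sz$, as in Step 1. Then $\rB(w-y_0)=s\rB(z-y)$, so
\[
f(w)-f(y_0)=(c^*)^\intercal(w-y_0)-\tfrac12\|\rB(w-y_0)\|^2\ge\delta s-Cs^2 .
\]
As $w\to y_0$, we have $\delta s\le(c^*)^\intercal(w-y_0)\to0$. So $y_0$ is a local minimizer, and \eqref{eq:close} gives the required bound.

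Finally, a concave function is constant on the smallest face containing a local minimizer. Hence $\Gamma(\mathcal L)$ is finite, and it contains $\lim_k\Gamma(x_k)$. \qed

\subsection{Proofs for Section~\ref{sec:alg}}

\subsubsection{Proof of Proposition~\ref{prop:soft}}

We use two known facts.
\begin{enumerate}
\item[(a)] Let $g$ be real analytic. If a bounded sequence $u_{l+1}=u_l-\nabla g(u_l)$ satisfies $g(u_l)-g(u_{l+1})\ge\frac12\|\nabla g(u_l)\|^2$, then it converges \cite{AMA05}.
\item[(b)] Let $\Psi$ be a $C^1$ self-map of a Euclidean space with everywhere invertible Jacobian. The initial points whose orbits converge to a fixed point where the Jacobian has spectral radius above one form a Lebesgue null set \cite{LPP19}.
\end{enumerate}

Fix a stage and write $\eps=\eps_k$. If $x_{k-1}$ is not a second-order point, then it is not a local minimizer. So there are points $x'$ arbitrarily close to it with $g_\eps(\rB(x'-\bx))\le F_\eps(x')<F_\eps(x_{k-1})$. By continuity of $g_\eps$, the sampling ends almost surely, and the accepted point has a density on $V$.

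By the implicit function theorem, $y_\eps$ and $g_\eps$ are analytic. Also $\nabla g_\eps(u)=u-\Psi_\eps(u)$. Using $y_\eps(u)$ as a competitor in \eqref{eq:g},
\[
g_\eps(\Psi_\eps(u))\le F_\eps(y_\eps(u))=g_\eps(u)-\tfrac12\|\nabla g_\eps(u)\|^2 .
\]
By (a), the iterates converge to a fixed point $u^*$ of $\Psi_\eps$. The point $x_k=y_\eps(u^*)$ is positive and stationary for $F_\eps$, and $F_\eps(x_k)=g_\eps(u^*)<F_\eps(x_{k-1})$.

Differentiating the optimality condition of \eqref{eq:g} shows that the Jacobian of $\Psi_\eps$ at $u$ is $\rB\rB^*$. Here $\rB^*$ is the adjoint of $\rB:\cT\to V$ when $\cT$ carries the squared norm $\eps\|\cdot\|^2_{y_\eps(u)}$. The Jacobian is invertible because this map is onto. At $u^*$, its spectral radius is at most one exactly when \eqref{eq:second} holds at $x_k$. By (b), this is almost surely the case. \qed

\subsubsection{Proof of Proposition~\ref{prop:finite}}

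In a move, $|v_i|\le\sqrt{\bx_i}\,\nb v\le\bx_i/4$, and $v$ vanishes on $Z(x)$. On the segment from $x-v$ to $x+v$, each coordinate that changes is therefore at least $\bx_i/4$. So the segment is feasible, and
\[
\tfrac12\big(F_\eps(x+v)+F_\eps(x-v)\big)-F_\eps(x)\le-\tfrac12\|\rB v\|^2+2\eps\nb v^2\le-\eps p/16 .
\]
The quantity $-F_\eps(x)$ starts at zero and does not decrease when $\eps$ is halved. After $l$ moves it is thus at least $l\eps p/16$, for the current value of $\eps$. While the loop continues, it is at most $\Gamma(x)<m\eps$. This bounds the number of moves.

Let $x_k$ be the current point when the temperature $\eps_k=2^{-k}\lambda$ is halved. These points are $\eps_k$-stable and satisfy \eqref{eq:descent} and $\Gamma(x_k)<m\eps_k$. The first iteration is a halving, so $x_0=\bx$. Whenever $x_K$ is defined, Lemmas~\ref{lem:work} and~\ref{lem:key} with $G=m\eps_K$ give
\begin{equation}\label{eq:finite}
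\Delta\le C\kappa(1+\log(m/p))\,m\eps_K .
\end{equation}
On the other hand, $\Delta\ge\lambda p$, because $\bx+v\in\cK$ whenever $v\in\cT$ and $\nb v^2\le p$. This bounds the number of halvings.

Let $K$ index the last halving. The final point of the loop satisfies $\Gamma(x)\ge m\eps_K/2$. By convexity of $\Gamma$ and the choice of $\hat x$, every $y\in\cK$ satisfies
\[
\Gamma(\hat x)\ge\Gamma(x)+\nabla\Gamma(x)^\intercal(y-x)=\Gamma(y)-\tfrac12\|\rB(y-x)\|^2 .
\]
Hence $\Gamma(\hat x)\ge\Gamma(x)\ge m\eps_K/2$ and $\Gs\le\Gamma(\hat x)+2\Delta$. Now apply \eqref{eq:finite}. \qed

\subsection{Proofs for Section~\ref{sec:GW}}

\subsubsection{Proof of Theorem~\ref{thm:GW}}\label{pf:GW}

Here $\rB v$ is the integral of $XY^\intercal$ against the signed measure $v$. Taking $v=\xi_1\zeta_1\rho$ shows that $\lambda\ge a_1b_1$ (this is trivial if $a_1b_1=0$). Consequently, for $t\le a_1b_1$, the coupling $x(t)$ is a second-order point at a temperature at most $2t$.

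\smallskip
\noindent\emph{An upper bound on $\Delta$.}
For a coupling $\pi$, put $w_{ij}=(\EE_\pi[\xi_i\zeta_j])^2$. By Bessel's inequality, the row and column sums of $w$ are at most one. So $\sum_{i\le k,j\le l}w_{ij}\le\min\{k,l\}$. Summation by parts in both indices gives $\sum_{i,j}a_ib_jw_{ij}\le\sum_ia_ib_i\eqqcolon\Lambda$. Thus $\Delta\le\Lambda$, and by \eqref{eq:work},
\begin{equation}\label{eq:Lambda}
\Gs\le\Ga+2\Lambda .
\end{equation}

\smallskip
\noindent\emph{The second-order condition.}
Let $\pi$ be a second-order point at temperature $\eps$. Call a function on the product space \emph{additive} if it is a function of the first point plus a function of the second. Let $h_{ij}$ be $X_iY_j$ minus its $L^2(\pi)$ projection onto the additive functions. Then $v=h_{ij}\pi$ has zero marginals. Both $\|v\|_\pi^2$ and the $(i,j)$ entry of $\rB v$ equal $\EE_\pi[h_{ij}^2]$. By \eqref{eq:second},
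\begin{equation}\label{eq:resid}
\EE_\pi[h_{ij}^2]\le\eps\qquad\text{for all }i,j .
\end{equation}
Draw four corners as in Section~\ref{pf:kappa}, with features $X,X'$ and $Y,Y'$. Write $\square h$ for the signed sum of $h$ over the corners, with the signs of $Q$. This operation annihilates additive functions, so
\begin{equation}\label{eq:square}
\square h_{ij}=(X_i-X_i')(Y_j-Y_j').
\end{equation}

\smallskip
\noindent\emph{Proof of item (1).}
Let $A$ be the event that some corner lies in $Z(\pi)$. By \eqref{eq:frozen}, $\PP(A)\le28\sD(\pi)$. Off $Z(\pi)$ we have $\rho\le2\pi$, so \eqref{eq:resid} gives
\[
\EE[(\square h_{ij})^2\mathbf 1_{A^c}]\le16\,\EE_\rho[h_{ij}^2\mathbf 1_{Z(\pi)^c}]\le32\eps .
\]
By \eqref{eq:square}, $\EE[(\square h_{ij})^2]=4a_ib_j$ and $\sum_{i,j}(\square h_{ij})^2\le16R^2$. Therefore
\[
\sum_{i,j}(4a_ib_j-32\eps)_+\le\EE\Big[\mathbf 1_A\sum_{i,j}(\square h_{ij})^2\Big]\le448R^2\,\sD(\pi).
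\]
Apply this to $\pi=x(t)$, with $\eps\le2t$, and integrate over $t\le a_1b_1$. By \eqref{eq:work} and the Cauchy--Schwarz inequality,
\[
448R^2\,\Ga\ge\sum_{i,j}\int_0^\infty(4a_ib_j-64t)_+\,dt=\frac18\sum_ia_i^2\sum_jb_j^2\ge\frac{\Lambda^2}8 .
\]
Hence $\Lambda\le60R\sqrt{\Ga}$, and \eqref{eq:Lambda} gives the claim.

\smallskip
\noindent\emph{Proof of item (2).}
Use the principal axes from the spread condition. Let $\mathsf h$ be the binary entropy function. Choose $\delta\in(0,\frac12]$ with $\mathsf h(\delta)\le\theta^2/64$, and put $\tau=\theta^2\delta/16$. We claim that, for $k\le r$,
\begin{equation}\label{eq:info}
\eps\le\tau a_kb_k\quad\Longrightarrow\quad\sD(\pi)\ge\theta^2k/64 .
\end{equation}

Let $M$ be the $k\times k$ matrix-valued function with entries $h_{ij}/\sqrt{a_ib_j}$ for $i,j\le k$. By \eqref{eq:resid}, $\EE_\pi\|M\|^2\le\tau k^2$. By Markov's inequality, the set $E=\{\|M\|\le\theta k/4\}$ has $\pi(E)\ge1-\delta$. If all four corners lie in $E$, then \eqref{eq:square} gives
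\[
\|(\xi-\xi')_{\le k}\|\,\|(\zeta-\zeta')_{\le k}\|=\|\square M\|\le\theta k .
\]
In that case, one of the two independent factors is at most $\sqrt{\theta k}$. On the other hand, two applications of the Cauchy--Schwarz inequality show that all four corners lie in $E$ with probability at least $\rho(E)^4$. The spread condition therefore yields
\[
\rho(E)^4\le1-(1-e^{-\theta k})^2=e^{-\omega(\theta k)},\qquad \omega(s)\coloneqq s-\log(2-e^{-s}).
\]
The function $\omega$ is convex with $\omega(0)=0$. So $\omega(\theta k)\ge k\omega(\theta)\ge k(1-e^{-\theta})^2\ge k\theta^2/4$. By the data processing inequality for relative entropy,
\[
\sD(\pi)\ge\pi(E)\log\frac1{\rho(E)}-\mathsf h(\pi(E))\ge\frac{\theta^2k}{32}-\frac{\theta^2}{64},
\]
which proves \eqref{eq:info}.

Since $a_kb_k$ is nonincreasing, \eqref{eq:info} gives $\sD(x(t))\ge\frac{\theta^2}{64}\,\#\{k\le r:2t\le\tau a_kb_k\}$. Integrating and using \eqref{eq:work},
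\[
\Ga\ge\frac{\theta^2\tau}{128}\sum_{k\le r}a_kb_k .
\]
By \eqref{eq:Lambda}, item (2) holds with $C_\theta=1+256/(\theta^2\tau)$. \qed

\subsubsection{Proof of Proposition~\ref{prop:lc}}

We use the solution of the slicing problem by Klartag and Lehec \cite{KL25}, in the following equivalent form. There is a universal $L$ such that every log-concave probability density on $\RR^k$ with identity covariance is bounded by $L^k$.

Marginals of log-concave laws are log-concave. So this bound applies to the first $k$ standardized principal coordinates of $\eta$, for every choice of axes. A ball of radius $\sqrt{\theta k}$ in $\RR^k$ has volume at most $(2\pi e\theta)^{k/2}$. Choose $\theta\le1$ with $L\sqrt{2\pi e\theta}<1/e$. Under $\eta$, the probability in the spread condition is then strictly less than $e^{-\theta k}$, for every $k\le d$.

Now let finitely supported laws $\eta_l$ converge to $\eta$ in the $2$-Wasserstein distance. Their means and covariances converge. Every subsequence has a further subsequence along which the principal axes converge to principal axes of $\eta$. Along it, the standardized coordinates converge in law. The events in the spread condition are closed, so the portmanteau theorem shows that $\eta_l$ is eventually $\theta$-spread up to order $d$ along this subsequence. This proves the first claim. The second follows from Theorem~\ref{thm:GW}(2), with $r$ the smaller of the two dimensions. \qed

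\section{Concluding Remarks}

For concave QPs, entropic annealing ends at an exact local minimizer whose gain is a guaranteed fraction of the optimum. Local optimality alone gives no such fraction. The guarantee comes from the intermediate temperatures, at each of which the iterate must either give up entropy or certify that the objective has little curvature. All of our bounds concern the gain over the maximum entropy point, so they are not multiplicative bounds on the GW distance itself. We close with three questions.

\medskip
\noindent\textbf{Better penalties.}
The logarithm in Theorem~\ref{thm:tight} arises from variables that freeze at many different temperatures. Could one run be used to reweight the entropy, so that a second run attains a constant ratio on the cube?

\medskip
\noindent\textbf{Other polytopes.}
The extension constant gives the right order for assignment polytopes. It remains open which invariant determines the worst-case ratio for a general polytope.

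\medskip
\noindent\textbf{Sharper bounds for GW.}
We have not optimized the constant in Theorem~\ref{thm:GW}(2), and for $N$ points that result controls only the leading $O(\log N)$ principal components. It would be useful to know when the ratio is close to one, and how annealing treats the remaining components.

\begin{thebibliography}{MMMO17}

\bibitem[AMA05]{AMA05} P.-A. Absil, R. Mahony, and B. Andrews, \emph{Convergence of the iterates of descent methods for analytic cost functions}, SIAM J. Optim. \textbf{16} (2005).

\bibitem[BGP26]{BGP26} J. Breitung, T. Gervens, and J. P\"orzgen, \emph{Graph distortion distances, Gromov--Hausdorff and the hardness of Gromov--Wasserstein}, arXiv:2610.16926 (2026).

\bibitem[BRS17]{BRS17} J. Bri\"et, O. Regev, and R. Saket, \emph{Tight hardness of the non-commutative Grothendieck problem}, Theory Comput. \textbf{13} (2017).

\bibitem[CSM94]{CSM94} R. Cominetti and J. San Mart\'in, \emph{Asymptotic analysis of the exponential penalty trajectory in linear programming}, Math. Program. \textbf{67} (1994).

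\bibitem[GR96]{GR96} S. Gold and A. Rangarajan, \emph{A graduated assignment algorithm for graph matching}, IEEE Trans. Pattern Anal. Mach. Intell. \textbf{18} (1996).

\bibitem[HFV26]{HFV26} G. Houry, J. Feydy, and F.-X. Vialard, \emph{Gromov--Wasserstein at scale, beyond squared norms}, ICML (2026), arXiv:2602.06658.

\bibitem[HLS16]{HLS16} E. Hazan, K. Y. Levy, and S. Shalev-Shwartz, \emph{On graduated optimization for stochastic non-convex problems}, ICML (2016).

\bibitem[HT85]{HT85} J. J. Hopfield and D. W. Tank, \emph{``Neural'' computation of decisions in optimization problems}, Biol. Cybern. \textbf{52} (1985).

\bibitem[KL25]{KL25} B. Klartag and J. Lehec, \emph{Affirmative resolution of Bourgain's slicing problem using Guan's bound}, Geom. Funct. Anal. \textbf{35} (2025).

\bibitem[KRG25]{KRG25} V. Karumanchi, G. Rioux, and Z. Goldfeld, \emph{Approximation analysis of the entropic penalty in quadratic programming}, arXiv:2509.20031 (2025).

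\bibitem[LPP+19]{LPP19} J. D. Lee, I. Panageas, G. Piliouras, M. Simchowitz, M. I. Jordan, and B. Recht, \emph{First-order methods almost always avoid strict saddle points}, Math. Program. \textbf{176} (2019).

\bibitem[MF15]{MF15} H. Mobahi and J. W. Fisher III, \emph{A theoretical analysis of optimization by Gaussian continuation}, AAAI (2015).

\bibitem[MMMO17]{MMMO17} S. Mei, T. Misiakiewicz, A. Montanari, and R. I. Oliveira, \emph{Solving SDPs for synchronization and MaxCut problems via the Grothendieck inequality}, COLT (2017).

\bibitem[Nes98]{Nes98} Yu. Nesterov, \emph{Semidefinite relaxation and nonconvex quadratic optimization}, Optim. Methods Softw. \textbf{9} (1998).

\bibitem[PCS16]{PCS16} G. Peyr\'e, M. Cuturi, and J. Solomon, \emph{Gromov--Wasserstein averaging of kernel and distance matrices}, ICML (2016).

\bibitem[PS89]{PS89} C. Peterson and B. S\"oderberg, \emph{A new method for mapping optimization problems onto neural networks}, Int. J. Neural Syst. \textbf{1} (1989).

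\bibitem[RGK24]{RGK24} G. Rioux, Z. Goldfeld, and K. Kato, \emph{Entropic Gromov--Wasserstein distances: stability and algorithms}, J. Mach. Learn. Res. \textbf{25} (2024).

\bibitem[RMPG26]{RMPG26} G. Rioux, J. Marks, R. Passeggeri, and Z. Goldfeld, \emph{Discrete Gromov--Wasserstein duality: algorithms and isomorphism testing}, arXiv:2609.03094 (2026).

\bibitem[Ros98]{Ros98} K. Rose, \emph{Deterministic annealing for clustering, compression, classification, regression, and related optimization problems}, Proc. IEEE \textbf{86} (1998).

\bibitem[RYM99]{RYM99} A. Rangarajan, A. Yuille, and E. Mjolsness, \emph{Convergence properties of the softassign quadratic assignment algorithm}, Neural Comput. \textbf{11} (1999).

\bibitem[SG76]{SG76} S. Sahni and T. Gonzalez, \emph{P-complete approximation problems}, J. ACM \textbf{23} (1976).

\bibitem[Tre12]{Tre12} L. Trevisan, \emph{Max cut and the smallest eigenvalue}, SIAM J. Comput. \textbf{41} (2012).

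\bibitem[Wee18]{Wee18} J. Weed, \emph{An explicit analysis of the entropic penalty in linear programming}, COLT (2018).

\bibitem[ZGMS24]{ZGMS24} Z. Zhang, Z. Goldfeld, Y. Mroueh, and B. K. Sriperumbudur, \emph{Gromov--Wasserstein distances: entropic regularization, duality and sample complexity}, Ann. Statist. \textbf{52} (2024).

\end{thebibliography}

\end{document}
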